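\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\dep}{\operatorname{dep}}

\begin{document}

\title{Unconditional Lower Bounds for Cutting Planes and Backtracking\\ on the Workflow Satisfiability Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Workflow Satisfiability Problem (WSP), each of $k$ steps must be given to an authorized user so that a set of constraints holds. With user-independent constraints the problem can be solved in time $O^*(2^{k\log k})$. Gutin and Wahlstr\"om (2016) showed that the constant in this exponent is optimal under the Strong Exponential Time Hypothesis, which has since been refuted. We ask how much of their conclusion can be proved with no hypothesis for the methods that WSP solvers use. For infinitely many $k$, we construct unsatisfiable instances of polynomial size, with user-independent constraints of bounded arity, on which every cutting planes refutation has length $2^{\Omega(k\log k)}$. This is optimal up to the constant in the exponent. The refutation may reuse derived inequalities, and it may use any variables that are sums of contributions of individual users. For backtracking without learning that branches on assignments and on equalities between steps, we obtain the sharp bound $2^{ck\log k}$ for every $c<1$, with arity depending on $c$.
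\end{abstract}

\section{Introduction}

The Workflow Satisfiability Problem (WSP) comes from access control. It asks whether the $k$ steps of a business process can be distributed among users without breaking the security policy. Since $k$ is usually small, running times are measured as functions of $k$. Crampton \emph{et al.}~\cite{CGY} solve the problem in time $O^*(2^k)$ for regular constraints, and Cohen \emph{et al.}~\cite{CCGGJ} solve it in time $O^*(2^{k\log k})$ for user-independent constraints.\footnote{Logarithms are binary, and $O^*$ suppresses polynomial factors.} Gutin and Wahlstr\"om~\cite{GW} proved that neither exponent can be reduced by a constant factor if the Strong Exponential Time Hypothesis (SETH) holds.

In 2026, $r$-SAT was shown to be solvable in subexponential time for every fixed $r$; see~\cite{OpenAI} and the account in~\cite{MIT}. This refutes both SETH and the weaker Exponential Time Hypothesis, so neither explains the factor $\log k$ any longer. Practical solvers, however, rely on specific kinds of reasoning: backtracking, clause learning and linear inequalities. Is the factor $\log k$ necessary for them? We show that it is, with no hypothesis. For backtracking we also recover the exact constant of~\cite{GW}.

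Below we define the problem and the two models of reasoning, state the results, and discuss related work. The proofs are in Section~2.

\paragraph{\bf WSP.}
An instance consists of a set $S$ of $k$ \emph{steps}, a set $U$ of \emph{users}, a list $A(s)\subseteq U$ for each step $s$, and a set $C$ of \emph{constraints}. A \emph{plan} is a map $\pi\colon S\to U$. It is \emph{authorized} if $\pi(s)\in A(s)$ for all $s$. A constraint is a condition on the restriction of $\pi$ to some set of steps, and the size of that set is its \emph{arity}. The instance is \emph{satisfiable} if some authorized plan satisfies every constraint.

\paragraph{\bf WSP Constraints.}
The \emph{pattern} of a plan $\pi$ is the partition of $S$ into the nonempty sets $\pi^{-1}(u)$, which are called \emph{blocks}. A constraint is \emph{user-independent} if its truth depends only on the pattern. It is \emph{regular} if there is a family of \emph{ineligible} sets of steps such that the constraint holds exactly when no block is ineligible.

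We borrow the following device from~\cite{GW}. For each user $u$, introduce a \emph{fixed step} $s_u$ with $A(s_u)=\{u\}$, and call the other steps \emph{free}. To \emph{forbid} an assignment $\phi\colon T\to U$ of free steps means to add the constraint that fails exactly when $\pi(s)=\pi(s_{\phi(s)})$ for all $s\in T$. This constraint is user-independent and has arity at most $2|T|$. An authorized plan violates it if and only if the plan extends $\phi$.

\paragraph{\bf Search Trees and Refutations.}
A \emph{search tree} for an unsatisfiable instance is a binary decision tree with queries ``$\pi(s)=u$?'' and ``$\pi(s)=\pi(s')$?''. At each leaf, either no authorized plan arrives, or all authorized plans that arrive violate one common constraint. This models pattern backtracking~\cite{KPGG} with any branching heuristic and an exact test of the authorizations.

To model solvers that learn, call a function of plans \emph{additive} if it has the form
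\[
f(\pi)=\sum_{u\in U}f_u(\pi^{-1}(u)),\qquad f_u\colon 2^S\to\mathbb R \text{ arbitrary}.
\]
The additive functions form a vector space containing the constants. Writing $[\,\cdot\,]$ for the indicator of a statement, this space also contains the assignment variables $[\pi(s)=u]$, the set-partitioning variables $[\pi^{-1}(u)=T]$, and the pattern variables
\[
[\pi(s)=\pi(s')]=\sum_{u\in U}[\{s,s'\}\subseteq\pi^{-1}(u)]
\]
of the pseudo-Boolean formulation in~\cite{KPGG}.

A \emph{cutting planes refutation} is a sequence of inequalities $f\ge0$ with $f$ additive. Each inequality must follow either from at most one constraint or from two earlier inequalities, where implication is taken over the authorized plans. The last inequality must fail for every authorized plan. The \emph{length} is the number of inequalities. This is semantic cutting planes~\cite{FHL} over additive variables. Coefficients are unrestricted, and an inequality may be used any number of times.

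Resolution and ordinary cutting planes proofs are special cases, provided that the variables are additive and each input clause or inequality follows from at most one constraint. Non-additive extension variables are not covered. The model is strong enough to make regular constraints easy. Any conjunction of regular constraints is a single additive inequality, saying that the number of ineligible blocks is at most zero. Hence an unsatisfiable instance with regular constraints has a refutation of length $O(|C|+1)$.

\paragraph{\bf Bounds for the WSP.}
Every unsatisfiable instance with user-independent constraints has a search tree with at most $2^{k\log k}$ leaves, one for each pattern. To build it, compare each step in turn with one representative of each block formed so far. A search tree with $t$ leaves gives a refutation of length $2t-1$: at each node, write the inequality saying that some answer on the path to that node is false.

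We prove two lower bounds. Both hold for infinitely many $k$, on instances of polynomial size with user-independent constraints of bounded arity. Theorem~\ref{thm:tree} shows that search trees need $2^{ck\log k}$ leaves for every $c<1$, with arity depending on $c$. Our main result, Theorem~\ref{thm:cp}, shows that cutting planes refutations need length $2^{\Omega(k\log k)}$. Their worst-case length is therefore $2^{\Theta(k\log k)}$. The constant we get in Theorem~\ref{thm:cp} is small. We do not know whether it can be raised to $1-\varepsilon$, even for resolution.

\paragraph{\bf Related Work.}
For Boolean formulas, bounds of SETH strength are known for tree-like and regular resolution~\cite{PI,BI,BT}. They do not transfer directly through the reduction of~\cite{GW}. That reduction packs about $\log k$ bits into one step, after which a single clause can describe an arbitrary set of values of those bits, and pattern variables can compare different steps. The first of these difficulties is familiar from clique formulas, for which Atserias \emph{et al.}~\cite{ABRLNR} obtained asymptotically optimal exponents in regular resolution. Our proof of Theorem~\ref{thm:tree} starts from the formulas of~\cite{PI}. It uses parity substitution as in~\cite{BT} and a weighted adversary in the spirit of~\cite{BGL}.

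The closest work to Theorem~\ref{thm:cp} that we know is the lifting theorem of Garg \emph{et al.}~\cite{GGKS} and its refinement by Lovett \emph{et al.}~\cite{LMMPZ}. These use the index gadget, which attaches a table of polynomial size to each variable of a formula. Storing the tables takes so many steps that the resulting bound for the WSP is only $2^{k^{1-\Omega(1)}}$. We can afford just a constant number of steps per variable, and so we use inner products of logarithmic length.

From~\cite{GGKS} we take the view of inequalities as triangles and the idea of discarding a few rows and columns at each line of the proof. The use of spread distributions with the inner product comes from~\cite{GLMWZ,KMR}. Lemma~\ref{lem:closure} is modelled on Razborov's count of the minimal members of a closed family~\cite{Razborov}, with spread families~\cite{ALWZ} in place of sunflowers. The function $\psi$ below is Grigoriev's functional~\cite{Grigoriev}, and its use against partitions is similar to the algebraic method of~\cite{PR}. We combine these tools through an alternating closure process that treats rows and columns symmetrically.

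\section{Lower Bounds}

We begin with search trees, for which the argument is shorter. Pudl\'ak and Impagliazzo~\cite{PI} proved the following. For every $\varepsilon>0$ there is an $r$ such that, for infinitely many $m$, some unsatisfiable $r$-CNF formula on $m$ variables requires at least $2^{(1-\varepsilon)m}$ leaves in every decision tree that finds a falsified clause.

\begin{theorem}\label{thm:tree}
For every $c<1$ and infinitely many $k$, there is an unsatisfiable WSP instance with $k$ steps, fewer than $k$ users and $k^{O(1)}$ user-independent constraints of arity $O(1)$, every search tree of which has at least $2^{ck\log k}$ leaves. The implied constants depend only on $c$.
\end{theorem}

\begin{proof}
Fix an integer $\ell\ge4$ with $(\ell-3)/(\ell+1)>c$. Take a formula as above for $\varepsilon=1/\ell$, with variables $z_1,\dots,z_m$ and $m$ large. For a partial assignment $\rho$, let $\dep(\rho)$ be the least depth of a decision tree that finds a falsified clause given $\rho$. Call $\rho$ \emph{safe} if $\dep(\rho)\ge(1-1/\ell)m-|\rho|$. The empty assignment is safe. A safe assignment extends safely to any further variable, since one of the two values lowers $\dep$ by at most one. A safe assignment that falsifies a clause leaves at most $m/\ell$ variables unset.

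The instance has $m$ users, their $m$ fixed steps, and $m$ groups $S_1,\dots,S_m$ of $\ell$ free steps each. Thus $k=(\ell+1)m$. Every user is authorized for every free step. Put $L=\lfloor m/(\ell\,2^{2\ell+2})\rfloor$. For each free step $s$ choose $h_s\colon U\to\{0,1\}$ so that, for every set $Q$ of at most $2\ell$ free steps, each vector in $\{0,1\}^Q$ equals $(h_s(u))_{s\in Q}$ for at least $2\ell L$ users $u$. Random functions have this property: there are $m^{O(1)}$ requirements, and each fails with probability $2^{-\Omega(m)}$ by the Chernoff bound. A plan $\pi$ defines
\[
z_i=\bigoplus_{s\in S_i}h_s(\pi(s)).
\]
For each clause, forbid every assignment of its at most $r\ell$ steps that makes it false. The instance is unsatisfiable and has the stated size.

Consider a search tree. Using the fixed steps, we may assume that every query compares two steps. We attach a \emph{position} to some of its nodes. In a position, the fixed steps and some free steps are \emph{pinned} to authorized users. The other steps are partitioned into \emph{classes}, and each class $Q$ has a positive integer \emph{budget} $b(Q)$. Some pairs of steps are \emph{recorded} as unequal. We maintain three conditions:
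\begin{enumerate}
\item[(a)] no recorded pair lies inside a class or consists of steps pinned to the same user;
\item[(b)] every class $Q$ has at most $2\ell$ steps and meets at most $|Q|L-b(Q)$ recorded pairs;
\item[(c)] the partial assignment $\rho$ given by the completely pinned groups is safe.
\end{enumerate}
A plan \emph{agrees} with the position if it extends the pinning, is constant on each class, and separates every recorded pair. Every plan that agrees with the position at a node will arrive at that node.

By (b), fewer than $2\ell L$ users are excluded for a class $Q$. So we can pin $Q$ to a user while preserving (a) and prescribing all the values $h_s$, $s\in Q$. In particular, we can do so while preserving (c). Call this a \emph{forced move}. After each answer we make forced moves for as long as some class has at least $\ell$ steps or is the only class meeting some group, each time pinning such a class. Each forced move pins at least $\ell$ steps or completes a group, so there are at most $2m$ of them on any path.

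At the root, each free step is a class with budget $L$, and no pair is recorded. Suppose that a node with a position compares $s$ and $s'$. If the two steps are both pinned, or lie in one class, or cannot be identified without violating (a), then all agreeing plans give the same answer. We pass the position to that child. Otherwise, up to symmetry, there are two cases.
\begin{itemize}
\item The step $s$ lies in a class $Q$ and $s'$ is pinned. For ``yes'', pin $Q$ to the user of $s'$. For ``no'', record the pair and decrease $b(Q)$ by one.
\item The steps lie in different classes $Q$ and $Q'$. For ``yes'', merge them into a class with budget $b(Q)+b(Q')-1$. For ``no'', record the pair and decrease both budgets by one.
\end{itemize}
We abandon a child if some budget becomes zero. Conditions (a) and (b) are preserved. So is (c), because before the query every incomplete group meets at least two classes, and hence the answer completes no group.

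Give a position the weight $(2\ell L)^f\prod_Q b(Q)$, where $f$ is the number of forced moves made so far. The identities
\[
b=1+(b-1),\qquad bb'=(b+b'-1)+(b-1)(b'-1)
\]
show that a query splits the weight between the two answers without loss. A forced move does not decrease the weight, since budgets are at most $2\ell L$. So the positions at the leaves have total weight at least $L^{\ell m}$.

At such a leaf, pinning the classes one at a time shows that every total extension of $\rho$ comes from an agreeing plan. All these plans violate one constraint, so $\rho$ falsifies a clause. By (c), at most $m/\ell$ groups are incomplete, and so there are at most $m$ classes. The weight of the leaf is thus at most $(2\ell L)^{3m}$. The number of leaves is at least
\[
\frac{L^{\ell m}}{(2\ell L)^{3m}}=2^{(\ell-3)m\log m-O(m)},
\]
which exceeds $2^{ck\log k}$ for large $m$.
\end{proof}

We now turn to cutting planes. We first prove a lower bound for a system of equations in two groups of unknowns, and then express the system as a workflow.

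There is a constant $0<\gamma\le1$ and there are infinitely many cubic graphs $(V,E)$ with
\[
|\partial Z|\ge\gamma\min\{|Z|,|V\setminus Z|\}\qquad\text{for all }Z\subseteq V,
\]
where $\partial Z$ is the set of edges with exactly one end in $Z$; see~\cite{HLW}. Fix a sufficiently large such graph, with $\nu$ vertices and $m=3\nu/2$ edges. Let $p=\lceil720/\gamma\rceil$, let $D\ge m^p$ be a power of two, and let $\Sigma=\mathbb F_2^{\log D}$. Put
\[
w=\frac{\gamma\nu}{20},\qquad \tau=D^{3/4},\qquad \delta=D^{-1/4},\qquad \Delta=\delta^{-w/2}=D^{\gamma m/240}.
\]
Then $\delta=\tau/D=\sqrt D/\tau$ and $\Delta\ge m^{3m}$. As $m$ is large, we have
\begin{equation}\label{eq:par}
\delta m\le\tfrac13,\qquad 2(m+2)^m\le\Delta,\qquad 2^\nu\le\Delta,\qquad m\log D+2\le\Delta.
\end{equation}

Choose $c_v\in\mathbb F_2$ for $v\in V$ with $\sum_v c_v=1$. The unknowns are $x,y\in\Sigma^E$, and each vertex $v$ has the equation
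\begin{equation}\label{eq:sys}
\sum_{e\in\partial\{v\}}\langle x_e,y_e\rangle=c_v .
\end{equation}
This is a Tseitin system on an expander~\cite{Urquhart}, with inner products in place of variables. The equations sum to $0=1$, so there is no solution.

A \emph{rectangle} is a set $X\times Y$ with $X,Y\subseteq\Sigma^E$. A \emph{triangle} is a set $\{(x,y):a(x)<b(y)\}$, where $a$ and $b$ are real functions on $\Sigma^E$. For $I\subseteq E$, a distribution of $x\in\Sigma^E$ is \emph{$I$-spread} if the restriction $x_I$ is constant and
\[
\Pr[x_B=\xi]\le\tau^{-|B|}\qquad\text{for all }B\subseteq E\setminus I\text{ and }\xi\in\Sigma^B.
\]

Let $X\subseteq\Sigma^E$, let $a$ be a real function on $X$, and let $x\in X$. With respect to $(X,a)$, a set $I\subseteq E$ is \emph{closed for $x$} if some $I$-spread distribution is supported on
\[
\{x'\in X:\ x'_I=x_I,\ a(x')\le a(x)\}.
\]
The point mass at $x$ shows that $E$ is closed for $x$. For each $K\subseteq E$, fix an inclusion-minimal set $\cl_x(K)$ among the supersets of $K$ that are closed for $x$. If $K$ is closed for $x$, then $\cl_x(K)=K$. The first lemma says that the coordinates added by a closure have few possible values.

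\begin{lemma}\label{lem:closure}
Let $K\subseteq I\subseteq E$ and $\kappa\in\Sigma^K$. The points $x\in X$ with $x_K=\kappa$ and $\cl_x(K)=I$ have at most $\tau^{|I\setminus K|}$ different restrictions to $I$.
\end{lemma}

\begin{proof}
Suppose not. Let $P$ contain one such point for each restriction, so that $|P|>\tau^{|I\setminus K|}$. Take a maximal $J$ with $K\subseteq J\subseteq I$ such that more than $\tau^{|I\setminus J|}$ points of $P$ have a common restriction to $J$. Let $P'$ be the set of these points. We have $J\ne I$, since the points of $P$ differ on $I$. By maximality, for every nonempty $B\subseteq I\setminus J$, each value of $x_B$ occurs for at most $\tau^{|I\setminus J|-|B|}<\tau^{-|B|}|P'|$ points of $P'$.

Choose $x\in P'$ uniformly, and then draw $x'$ from a distribution witnessing that $I$ is closed for $x$. The restriction $x'_J$ is constant. For $B\subseteq E\setminus J$ and $\xi\in\Sigma^B$,
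\[
\Pr[x'_B=\xi]\le\tau^{-|B\cap I|}\,\tau^{-|B\setminus I|}=\tau^{-|B|}.
\]
So the distribution of $x'$ is $J$-spread. Let $x^*$ maximize $a$ on $P'$. Then always $x'\in X$, $x'_J=x^*_J$ and $a(x')\le a(x^*)$. Hence $J$ is closed for $x^*$, contrary to the minimality of $\cl_{x^*}(K)=I$.
\end{proof}

For $Z\subseteq V$, define
\[
\chi_Z(x,y)=(-1)^{\sum_{v\in Z}c_v+\sum_{e\in\partial Z}\langle x_e,y_e\rangle}.
\]
The equation of $v$ holds exactly when $\chi_{\{v\}}=1$, and $\chi_{Z\triangle Z'}=\chi_Z\chi_{Z'}$. We next bound the correlation of these signs with rectangles and triangles.

\begin{lemma}\label{lem:disc}
Let $x$ and $y$ be independent with $I$-spread distributions. Let $Z\subseteq V$ and $B=\partial Z\setminus I$. Then $|\Ex\chi_Z|\le\delta^{|B|}$. If $P$ is the intersection of a rectangle with a triangle or with the complement of a triangle, then
\[
|\Ex[1_P\chi_Z]|\le(m\log D+2)\,\delta^{|B|}.
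\]
\end{lemma}

\begin{proof}
On the support, $\chi_Z$ equals $(-1)^{\langle x_B,y_B\rangle}$ up to a constant sign. The matrix of this function is a Hadamard matrix, with spectral norm $D^{|B|/2}$. For a rectangle $X\times Y$, the vector with entries $\Pr[x\in X,\ x_B=\xi]$ has squared Euclidean norm at most $\tau^{-|B|}\Pr[x\in X]$, and likewise for $y$. Therefore
\begin{equation}\label{eq:rect}
|\Ex[1_{X\times Y}\chi_Z]|\le\delta^{|B|}\sqrt{\Pr[x\in X]\Pr[y\in Y]}.
\end{equation}
This gives the first claim.

Now consider a triangle $\{a(x)<b(y)\}$. The functions $a$ and $b$ take at most $2D^m$ values in total. Replace these values by their ranks, written with $m\log D+1$ bits. Then $a(x)<b(y)$ if and only if, for a unique string $\omega$, the value $a(x)$ starts with $\omega0$ and the value $b(y)$ starts with $\omega1$. This partitions the triangle into rectangles. Those with a given length of $\omega$ have pairwise disjoint row sets and pairwise disjoint column sets, and this remains true after intersecting with a further rectangle. By~\eqref{eq:rect} and the Cauchy--Schwarz inequality, each length contributes at most $\delta^{|B|}$. For the complement of a triangle, subtract from the whole rectangle, which costs one more term $\delta^{|B|}$.
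\end{proof}

For $I\subseteq E$ with $|I|\le2w$, put
\[
\cZ(I)=\{Z\subseteq V:\ |Z|\le\nu/10,\ \partial Z\subseteq I\}.
\]
Since $2w=\gamma\nu/10$, expansion gives
\begin{equation}\label{eq:exp}
\partial Z\subseteq I\ \text{ and }\ |Z|<9\nu/10\quad\Longrightarrow\quad Z\in\cZ(I).
\end{equation}
In particular, $\cZ(I)$ is a group under symmetric difference. A pair $(x,y)$ is \emph{consistent on $I$} if $\chi_Z(x,y)=1$ for every $Z\in\cZ(I)$. This depends only on $x_I$ and $y_I$.

A \emph{state} consists of a set $I$ with $|I|\le2w$ and a product of two $I$-spread distributions whose support is consistent on $I$. Call $Z\subseteq V$ \emph{small} if $|Z|\le2\nu/5$, and define
\[
\psi=\sum_{Z\text{ small}}\chi_Z .
\]
The following lemma will show that a state cannot be cut into a few inconsistent pieces.

\begin{lemma}\label{lem:state}
Every state has the following properties.
\begin{enumerate}
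\item[(i)] No equation of~\eqref{eq:sys} fails on the whole support.
\item[(ii)] $\Ex\psi\ge1/2$.
\item[(iii)] Let $P$ be as in Lemma~\ref{lem:disc}, and let $J\subseteq E$ with $|J|\le2w$. If no pair of $P$ in the support is consistent on $J$, then $|\Ex[1_P\psi]|\le\Delta^{-6}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $\partial\{v\}\subseteq I$, then $\{v\}\in\cZ(I)$, and the equation of $v$ holds on the support. Otherwise $|\Ex\chi_{\{v\}}|\le\delta<1$ by Lemma~\ref{lem:disc}.

(ii) Sort the small sets $Z$ by $B=\partial Z\setminus I$. By~\eqref{eq:exp}, those with $B=\emptyset$ are exactly the members of $\cZ(I)$, and each contributes $1$. If two small sets have the same $B$, their symmetric difference has at most $4\nu/5$ vertices and has its boundary inside $I$. It therefore lies in $\cZ(I)$. So each $B$ arises from at most $|\cZ(I)|$ small sets. By Lemma~\ref{lem:disc} and~\eqref{eq:par},
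\[
\Ex\psi\ge|\cZ(I)|\Bigl(1-\sum_{\emptyset\ne B\subseteq E}\delta^{|B|}\Bigr)
=|\cZ(I)|\bigl(2-(1+\delta)^m\bigr)\ge2-e^{1/3}>\tfrac12 .
\]

(iii) If $(x,y)$ is not consistent on $J$, then $Z\mapsto\chi_Z(x,y)$ is a nontrivial character of $\cZ(J)$. It thus sums to zero over every coset of $\cZ(J)$. So in $\Ex[1_P\psi]$ we may omit all cosets that consist entirely of small sets. For each remaining small set $Z$, there is a $Z'\in\cZ(J)$ such that $Z\triangle Z'$ is not small. Hence $3\nu/10<|Z|\le2\nu/5$. Expansion gives $|\partial Z|\ge6w$, and so $|\partial Z\setminus I|\ge4w$. By Lemma~\ref{lem:disc} and~\eqref{eq:par},
\[
|\Ex[1_P\psi]|\le2^\nu(m\log D+2)\,\delta^{4w}\le\Delta^2\cdot\Delta^{-8}.\qedhere
\]
\end{proof}

We can now bound the length of a refutation of~\eqref{eq:sys}. The triangles below will be the sets on which its inequalities fail.

\begin{lemma}\label{lem:dag}
Let $T_1,\dots,T_t$ be triangles with $T_t=\Sigma^E\times\Sigma^E$. Suppose that for each $i$, either one equation of~\eqref{eq:sys} fails on all of $T_i$, or $T_i\subseteq T_j\cup T_{j'}$ for some $j,j'<i$. Then $t>\Delta$.
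\end{lemma}

\begin{proof}
Suppose that $t\le\Delta$, and write $T_i=\{(x,y):a_i(x)<b_i(y)\}$. We define decreasing sets $X_0\supseteq X_1\supseteq\cdots$ and $Y_0\supseteq Y_1\supseteq\cdots$, starting from $X_0=Y_0=\Sigma^E$. At stage $i$, closures of points $x\in X_{i-1}$ are taken with respect to $(X_{i-1},a_i)$, and closures of points $y\in Y_{i-1}$ with respect to $(Y_{i-1},-b_i)$.

A \emph{chain} is a sequence $\emptyset=I_0\subseteq I_1\subseteq\dots\subseteq I_{m+1}\subseteq E$. There are $(m+2)^m$ chains. A point $x\in X_{i-1}$ \emph{follows} the chain if $I_q=\cl_x(I_{q-1})$ for all odd $q$. A point $y\in Y_{i-1}$ follows it if $I_q=\cl_y(I_{q-1})$ for all even $q\ge2$. Call $x$ \emph{bad} if it follows some chain with
\[
\sum_{q\text{ odd}}|I_q\setminus I_{q-1}|>w.
\]
Define bad points $y$ in the same way with even $q$. Obtain $X_i$ and $Y_i$ by deleting the bad points.

Few points are deleted. Fix a chain whose odd increments have total size $g>w$. Specify a point $x$ that follows it by giving its values on $I_1$, then on $I_2\setminus I_1$, and so on. By Lemma~\ref{lem:closure}, an odd increment has at most $\tau^{|I_q\setminus I_{q-1}|}$ possible values once the earlier values are known. Every other coordinate has at most $D$ values. So at most $\tau^gD^{m-g}\le\delta^wD^m$ points $x$ follow the chain. Summing over chains, stage $i$ deletes at most
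\[
(m+2)^m\Delta^{-2}D^m\le\frac{D^m}{2\Delta}
\]
points $x$, and the same bound holds for $y$. Since $t\le\Delta$, all the sets $X_i$ and $Y_i$ have at least $D^m/2$ elements.

Each pair $(x,y)\in X_i\times Y_i$ follows exactly one common chain at stage $i$, obtained by applying $\cl_x$ and $\cl_y$ alternately. The pairs that follow a given chain form a rectangle. So the chains partition $X_i\times Y_i$ into at most $(m+2)^m$ rectangles, which we call the \emph{cells} of stage $i$.

Let $J=I_{m+1}$ be the last set in the chain of a nonempty cell, and let $(x,y)$ lie in that cell. Neither point is bad, so $|J|\le2w$. Moreover, $J$ is closed for both $x$ and $y$. To see this, continue the alternation for one more round. Two consecutive sets among $I_1,\dots,I_{m+2}$ must coincide. That set is closed for both points, and the sequence is constant from there on.

Call an index $i$ \emph{live} if some state has its support inside $T_i\cap(X_{i-1}\times Y_{i-1})$. We claim:
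\begin{quote}
$(*)$\quad If a pair $(x,y)\in T_i\cap(X_i\times Y_i)$ is consistent on the last set $J$ of its stage-$i$ chain, then $i$ is live.
\end{quote}
Indeed, take the product of the two distributions witnessing that $J$ is closed for $x$ and for $y$. Every pair $(x',y')$ in its support lies in $X_{i-1}\times Y_{i-1}$ and agrees with $(x,y)$ on $J$. It also satisfies
\[
a_i(x')\le a_i(x)<b_i(y)\le b_i(y').
\]
So the product is a state with the required support.

The index $t$ is live. The uniform distributions on $X_{t-1}$ and $Y_{t-1}$ are $\emptyset$-spread, because $2D^{-|B|}\le\tau^{-|B|}$ for $B\ne\emptyset$. Every pair is consistent on $\emptyset$, because $\cZ(\emptyset)=\{\emptyset\}$.

Let $i$ be the least live index, and fix a state witnessing this. By Lemma~\ref{lem:state}(i), no equation fails on all of $T_i$. Hence $T_i\subseteq T_j\cup T_{j'}$ with $j,j'<i$. The support of the state lies in both $X_j\times Y_j$ and $X_{j'}\times Y_{j'}$. It is therefore partitioned by the sets
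\[
R\cap T_j\quad(R\text{ a cell of stage }j),\qquad
R'\setminus T_j\quad(R'\text{ a cell of stage }j').
\]
There are at most $2(m+2)^m\le\Delta$ of these pieces. On the support, the pieces of the second kind lie in $T_{j'}$. Neither $j$ nor $j'$ is live. So by $(*)$, no pair of the support is consistent on the last set of the chain that defines its piece. Lemma~\ref{lem:state}(iii) thus applies to every piece that meets the support, and gives
\[
|\Ex\psi|\le\Delta\cdot\Delta^{-6}<\tfrac12.
\]
This contradicts Lemma~\ref{lem:state}(ii).
\end{proof}

It remains to build the workflow. Giving $x$ and $y$ disjoint sets of users makes every additive inequality fail on a triangle.

\begin{theorem}\label{thm:cp}
There are constants $c>0$ and $r$ such that, for infinitely many $k$, there is an unsatisfiable WSP instance with $k$ steps, fewer than $k$ users and $k^{O(1)}$ user-independent constraints of arity at most $r$, every cutting planes refutation of which has length at least $2^{ck\log k}$.
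\end{theorem}

\begin{proof}
Let $d$ be the power of two with $m\le d<2m$, and take $D=d^p$. Regard an element of $\Sigma$ as a sequence of $p$ digits, each with $d$ possible values. The set of users is the union of two disjoint copies $U_1$ and $U_2$ of the set of digit values. Each user has a fixed step. For each edge $e$ there are $p$ free steps with list $U_1$, which hold the digits of $x_e$, and $p$ free steps with list $U_2$, which hold the digits of $y_e$. Authorized plans then correspond bijectively to pairs $(x,y)$, and
\[
k=2pm+2d\le(2p+4)m.
\]

The equation of a vertex involves $6p$ free steps. For each vertex, forbid all authorized assignments of these steps that violate its equation. This gives at most $\nu d^{6p}$ constraints, of arity at most $r=12p$. The instance is unsatisfiable because~\eqref{eq:sys} has no solution.

Let $f$ be an additive function and $\pi$ an authorized plan. For $u\in U_1$ the set $\pi^{-1}(u)$ depends only on $x$, and for $u\in U_2$ it depends only on $y$. So the inequality $f\ge0$ fails exactly on the triangle given by
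\[
a(x)=\sum_{u\in U_1}f_u(\pi^{-1}(u)),\qquad b(y)=-\sum_{u\in U_2}f_u(\pi^{-1}(u)).
\]
If an inequality follows from at most one constraint, then one equation of~\eqref{eq:sys} fails on its whole triangle. If it follows from two earlier inequalities, then its triangle is covered by theirs. The last triangle of a refutation contains all pairs. By Lemma~\ref{lem:dag}, the length of the refutation exceeds
\[
\Delta\ge m^{3m}=2^{\Omega(k\log k)}.\qedhere
\]
\end{proof}

Lemma~\ref{lem:dag} also applies to the clique formulas mentioned in the introduction, on specially constructed graphs. For each $v\in V$, take one part whose vertices are the values of $x$ on $\partial\{v\}$, and one part for the values of $y$ on $\partial\{v\}$. Join two vertices of different parts unless they give different values to the same $x_e$ or $y_e$, or together violate an equation. This graph has $N=2\nu D^3\le D^4$ vertices and no clique of size $2\nu$. Consider the formula with one variable per vertex that asks for a vertex from each part, with no two chosen vertices non-adjacent. On the assignments given by pairs $(x,y)$, each variable depends only on $x$ or only on $y$, and a false clause identifies a violated equation. Hence every resolution or cutting planes refutation of this formula has length more than $\Delta=N^{\Omega(\nu)}$.

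\end{document}
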